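\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\En}{\mathcal{E}}
\newcommand{\hS}{\widehat{S}_n}
\newcommand{\hR}{\widehat{R}}

\title{\bf On a Short Proof of a Corrected Exact Screening Theorem in
Ultrahigh-dimensional Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roy, Sarkar, Dutta and Ghosh state that cutting the ordered marginal energy
distances at their largest ratio recovers the relevant features with an
exponentially small error probability. We show that this theorem is false as
printed, and prove a corrected version in two short steps. The corrected
version keeps their estimator and assumptions (a bounded kernel, comparable
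class sizes, and growth conditions on the dimension and on the signal and noise
ratios). Its error bound has two further terms, neither of which can be dropped
for both of the usual estimators of the energy distance. Under these
assumptions, exact recovery has probability tending to one if the largest noise
statistic is nonnegative with probability tending to one, which is automatic
for the plug-in estimator. Truncating the statistics at a level determined by
the signal condition gives the full exponential bound with no condition on the
noise. No single rule attains that bound in all the models allowed.
\end{abstract}

\section{Introduction}

A screening method for binary classification gives a score to each covariate
and keeps those with high scores. It has the \emph{sure screening property}
(SSP) of \citet{FL} if, with probability tending to one, no relevant covariate
is lost. It has the \emph{exact screening property} (ESP) if, in addition, no
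noise variable is kept. The second property calls for a data-driven cut-off.

One such cut-off is the position of the largest ratio between consecutive
ordered scores. \citet{LY} and \citet{AH} used this device to count factors,
and \citet{HLW} used it to screen categorical covariates. Ratios of small
scores are unstable, so \citet{XXZ} added a ridge to the numerator and the
denominator. \citet{ZZZ} proved exact recovery of a set of variables by such a
ridge ratio. \citet{RSDG} (referred to as RSDG) applied the plain ratio to
unbiased estimates of the marginal energy distances, and named the method MarS.
Let $S_n$ be the set of relevant covariates and $\hS$ the selected set. Their
main result (Theorem 2 of RSDG) asserts that, for some $b>0$,
\begin{equation}\label{claim}
P[\hS\ne S_n]=O\big(e^{-b\{n^{1-2\alpha}-n^\beta\}}\big)
\quad\text{for all }\max\{\alpha_1,\alpha_2\}\le\alpha<(1-\beta)/2,
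\end{equation}
and hence that MarS has ESP. The exponents come from assumptions recalled in
Section \ref{sec:mars}. The only proof known to us is the one in RSDG. It runs
through their Lemmas 4--6 and 9, their Corollary 1, and a final decomposition
into four cases.

The statement needs two corrections. First, RSDG take the unbiased estimates to
be almost surely positive. For a noise variable the estimate has mean zero, so
this is not so, and the sign matters.

\begin{example}
Let two noise variables have scores $-0.002$ and $-0.001$, and two signals have
scores $0.15$ and $0.18$. The consecutive ratios are $0.5$, $-150$ and $1.2$.
Although the two groups are far apart, MarS discards a signal.
\end{example}

\noindent
Second, their assumption on the noise is a convergence in probability, which
carries no rate. The proof of their Lemma 9 obtains a rate by letting a
tolerance $\epsilon$ tend to zero in an inequality that holds only beyond a
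sample size depending on $\epsilon$. Both defects lead to counterexamples.
\emph{The printed theorem therefore cannot be proved, and what we prove is a
corrected form of it.}

Under the assumptions of RSDG, this article does three things. (a) It gives a
short proof of \eqref{claim} with one additional error term for each defect.
ESP follows whenever the term due to the sign tends to zero. (b) It obtains
\eqref{claim} in full from the same proof, with no assumption on the noise,
when the scores are truncated from below at $n^{-\alpha_1}$. (c) It shows that
unmodified MarS can fail to have even SSP, and that no rule which is not told
the exponents $\alpha_1,\alpha_2$ satisfies \eqref{claim} in all models.

We follow RSDG in using bounded differences and in comparing the ratios below,
at and above the true cut. The simplification comes from measuring the errors
of the signal scores \emph{multiplicatively}. Such bounds survive both sorting
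and division, so neither a perturbation lemma for order statistics nor the
algebra of perturbed ratios is needed. The same bounds show which covariates
lie above the cut. This removes the second stage of their proof, which passes
from the size of $\hS$ to the set itself.

Section \ref{sec:mars} contains the setting and the positive results, and
Section \ref{sec:limits} the counterexamples. A brief discussion follows in
Section \ref{sec:disc}. The proofs are collected in Appendix \ref{app}.

\section{Screening by Ratios of Energy Distances}\label{sec:mars}

We observe independent random samples $\mathbf X_1,\dots,\mathbf X_{n_1}$ and
$\mathbf Y_1,\dots,\mathbf Y_{n_2}$ from absolutely continuous laws $\mathbf F$
and $\mathbf G$ on $\mathbb R^{d_n}$, which may depend on $n=n_1+n_2$. As in
RSDG, $\log d_n=O(n^\beta)$ for some $0\le\beta<1$, and $n_1/n\to\pi\in(0,1)$
(the latter is stated in their Appendix A). Let
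$\gamma:[0,\infty)\to[0,B]$ be a bounded, continuous, increasing function with
$\gamma(0)=0$ and a non-constant completely monotone derivative. \emph{These
conditions are in force throughout.}

Write $h(x,y)=\gamma(|x-y|^2)$. The energy distance between the $k$-th
marginals is
\[
\En_k=2E\,h(X_{1k},Y_{1k})-E\,h(X_{1k},X_{2k})-E\,h(Y_{1k},Y_{2k}).
\]
For any two laws on $\mathbb R$, this quantity is nonnegative, and it is zero
exactly when the laws agree \citep{BF}. The signal set is
$S_n=\{k:\En_k>0\}$, and $t_n=d_n-|S_n|$ counts the noise variables. As the
ratio rule requires, $1\le t_n<d_n$. The scores used by RSDG are
\[
U_k=\frac{2}{n_1n_2}\sum_{i,j}h(X_{ik},Y_{jk})
-\frac{\sum_{i\ne j}h(X_{ik},X_{jk})}{n_1(n_1-1)}
-\frac{\sum_{i\ne j}h(Y_{ik},Y_{jk})}{n_2(n_2-1)},
\]
and $E\,U_k=\En_k$. Replacing the last two denominators by $n_1^2$ and $n_2^2$
gives the plug-in scores $V_k$. With $\nu=n_1n_2/n$, we have
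\begin{equation}\label{UV}
0\le V_k-U_k\le B/n_1+B/n_2=B/\nu .
\end{equation}
The score $V_k$ is the energy distance between the two empirical laws, which
differ almost surely. So it is $V_k$ that has the positivity asserted in RSDG.

For any scores $T=(T_1,\dots,T_{d_n})$, let $T_{(1)}\le\dots\le T_{(d_n)}$ be
their ordered values. Put $\hR_k=T_{(k+1)}/T_{(k)}$, where a ratio with
denominator zero is read as $+\infty$. Let $\widehat t_n$ be any maximizer of
$\hR_k$ over $1\le k<d_n$, and define
\[
\hS(T)=\{k:T_k\ge T_{(\widehat t_n+1)}\}.
\]
The MarS estimator is $\hS(U)$.

\subsection{Screening Properties}

Let $m_n=\En_{(t_n+1)}$ be the weakest signal. Let $\rho_n$ be the maximum of
$1$ and the signal ratios $\En_{(k+1)}/\En_{(k)}$, $t_n<k<d_n$. Let $L_n(T)$ be
the largest consecutive ratio of the ordered noise scores $T_k$, $k\notin S_n$,
with $L_n(T)=0$ if $t_n=1$. The assumptions are as follows.
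\begin{enumerate}
\item[A1.] $\rho_n=o(n^{\alpha_1}m_n)$ for some $0<\alpha_1<(1-\beta)/2$.
\item[A2.] $L_n(T)=o_P(n^{\alpha_2}m_n)$ for some $0<\alpha_2<(1-\beta)/2$.
\end{enumerate}
Here A1 is equivalent to the two parts of A1 in RSDG taken together, and A2
with $T=U$ is their A2. We also need the probability that all noise scores are
negative,
\[
q_n(T)=P\Big[\max_{k\notin S_n}T_k<0\Big].
\]
Note that $q_n(V)=0$. Set $b=\pi(1-\pi)/(64B^2)$. The following is the
corrected form of Theorems 1 and 2 of RSDG.

\begin{theorem}\label{main}
Suppose that {\rm A1} holds, and let $T$ be $U$ or $V$. For every
$\alpha_1\le\alpha<(1-\beta)/2$ and all large $n$,
\begin{align}
P[S_n\not\subseteq\hS(T)]&\le e^{-bn^{1-2\alpha}}+q_n(T),\label{ssp}\\
P[\hS(T)\ne S_n]&\le e^{-bn^{1-2\alpha}}+q_n(T)
 +P[L_n(T)>n^\alpha m_n/2].\label{esp}
\end{align}
If $T$ also satisfies {\rm A2} and $\alpha\ge\alpha_2$, then the last term
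tends to zero. Thus, under {\rm A1} and {\rm A2}, ESP holds for $T=V$, and it
holds for $T=U$ provided that $q_n(U)\to0$.
\end{theorem}

\noindent
The last two terms in \eqref{esp} are the ones omitted in RSDG. Whenever they
are of the order shown in \eqref{claim}, that bound holds as printed. The sign
condition is satisfied when there are many independent noise variables.

\begin{corollary}\label{iid}
Suppose that {\rm A1} holds and that $U$ satisfies {\rm A2}. Suppose also that
$r_n\to\infty$ of the noise variables are independent under both $\mathbf F$
and $\mathbf G$, with a common law not depending on $n$. Then
$P[\hS(U)=S_n]\to1$.
\end{corollary}

Both additional terms disappear if the small scores are raised to a common
level. This is a variant of the ridge idea of \citet{XXZ} and \citet{ZZZ}.

\begin{theorem}\label{floor}
Suppose that {\rm A1} holds, and let $W_k=\max\{U_k,n^{-\alpha_1}\}$. Then
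\[
P[\hS(W)\ne S_n]\le e^{-bn^{1-2\alpha_1}}\quad\text{for all large }n.
\]
In particular, $\hS(W)$ satisfies the bound in \eqref{claim} for all
$\alpha_1\le\alpha<(1-\beta)/2$, without {\rm A2}.
\end{theorem}

\section{Necessity of the Corrections}\label{sec:limits}

Both counterexamples come from one Gaussian family, which is available for
every permitted rate of growth of the dimension.

\begin{example}\label{gauss}
Let $\gamma(x)=1-e^{-x}$ and $n_2=\lfloor n/2\rfloor$. Take any $d_n\ge7$ with
$\log d_n=O(n^\beta)$. The first seven coordinates of $\mathbf X$ and
$\mathbf Y$ are independent normal variables with unit variance, and their mean
vectors are $\mathbf 0$ and $(1,1,1,1,\mu,0,0)$, respectively. In both classes,
each further coordinate is the seventh plus an independent $N(0,\eta_n^2)$
error, where $\eta_n=1/(n^2d_n)$. Put $\theta=(1-\beta)/5$. Model $P_0$ has
$\mu=0$, and model $P_1$ has $\mu=n^{-\theta/2}$.
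\end{example}

\noindent
For $d_n=7$, model $P_0$ is Example 1 of RSDG in dimension seven.

\begin{theorem}\label{false}
In Example \ref{gauss}, {\rm A1} and {\rm A2} hold for both $U$ and $V$, with
$\alpha_1=\alpha_2=\theta/4$ under $P_0$ and $\alpha_1=\alpha_2=9\theta/4$
under $P_1$. Moreover:
\begin{enumerate}
\item[(a)] $\liminf_n P_0[S_n\not\subseteq\hS(U)]>0$.
\item[(b)] Let $\widetilde S_n$ be any function of the data with
$P_1[\widetilde S_n=S_n]\to1$. Then
\[
P_0[\widetilde S_n\ne S_n]\ge(1-o(1))\,e^{-n^{1-\theta}/2},
\]
and $\widetilde S_n$ violates \eqref{claim} under $P_0$ at $\alpha=\theta/4$.
\end{enumerate}
\end{theorem}

\noindent
By (a), the term $q_n(U)$ cannot be deleted from \eqref{ssp} or \eqref{esp}.
Theorem \ref{main} shows that (b) applies to $\hS(V)$. So the last term of
\eqref{esp} cannot be deleted for $T=V$, even though these scores are positive.
More generally, (b) shows that no single rule satisfies \eqref{claim} in both
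models. Theorem \ref{floor} is consistent with this, because $W$ depends on
$\alpha_1$.

The proof of (b) is the standard two-point argument against adaptation; see
\citet{BL}. \citet{ACR} give a related impossibility result for sparse
sequence models, which also perturbs a single coordinate.

\section{Discussion}\label{sec:disc}

Under A1, one event of exponentially high probability ranks the covariates
correctly and controls all the signal ratios. What remains depends only on the
signs and ratios of the noise scores. Assumption A2 controls the ratios without
a rate, and leaves the signs free. The failure in Theorem \ref{false}(a) relies
on having few effectively independent noise variables. It does not contradict
the simulations in RSDG, where hundreds of them are independent. We have not
considered unbounded $\gamma$, paired features, or the classifier of RSDG.

\appendix
\section{Proofs}\label{app}

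\subsection{The Screening Theorems}

The one tool needed is the inequality of \citet{M}. If $f$ is a function of
independent variables, and changing the $i$-th variable changes $f$ by at most
$c_i$, then $P[|f-Ef|>x]\le2\exp(-2x^2/\sum_ic_i^2)$ for $x>0$. We apply it to
both samples at once, as \citet{G} do for a kernel two-sample statistic.

\begin{proof}[\bf Proof of Theorem \ref{main}]
Write $t=t_n$, $\delta=n^{-\alpha}$ and $M=m_n/(2\delta)$. For large $n$, we
have $B/\nu\le\delta/2$ and, by A1, $M>3\rho_n$. In particular,
$\delta<m_n/2$.

\emph{Step 1: concentration.} Changing one observation of class $j$ changes the
between-class term of $U_k$ by at most $2B/n_j$, and the within-class term by
at most the same amount. Hence we may take $\sum_ic_i^2=16B^2/\nu$. The event
$\Omega=\{\max_k|U_k-\En_k|\le\delta/2\}$ therefore satisfies
\[
P[\Omega^c]\le2d_n\exp\{-\nu\delta^2/(32B^2)\}\le e^{-bn^{1-2\alpha}}
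\]
for large $n$, since $\nu/n\to\pi(1-\pi)$ and $\log d_n=o(n^{1-2\alpha})$.

\emph{Step 2: the largest ratio.} On $\Omega$, \eqref{UV} gives
$|T_k-\En_k|\le\delta$ for all $k$. Thus
\[
T_k\le\delta<m_n/2\quad(k\notin S_n),\qquad
\tfrac12\En_k<T_k<\tfrac32\En_k\quad(k\in S_n).
\]
So every signal score exceeds every noise score, and
$S_n=\{k:T_k\ge T_{(t+1)}\}$. Sorting preserves coordinatewise inequalities, so
$\frac12\En_{(k)}<T_{(k)}<\frac32\En_{(k)}$ for $k>t$. If the largest noise
score $T_{(t)}$ is nonnegative, it follows that
\[
\hR_k\le L_n(T)\ \ (k<t),\qquad
\hR_t>\frac{m_n/2}{\delta}=M,\qquad
\hR_k\le3\rho_n<M\ \ (k>t).
\]
Then $\widehat t_n\le t$, so $S_n\subseteq\hS(T)$. If also $L_n(T)\le M$, then
$\widehat t_n=t$, so $\hS(T)=S_n$. This proves \eqref{ssp} and \eqref{esp}.
Finally, A2 gives $P[L_n(T)>M]\to0$ when $\alpha\ge\alpha_2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{floor}]
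Take $\alpha=\alpha_1$ above. On $\Omega$, we have $W_k=\delta$ for
$k\notin S_n$ and $W_k=U_k$ for $k\in S_n$. Hence $|W_k-\En_k|\le\delta$ for all
$k$, $W_{(t)}>0$, and $L_n(W)\le1<M$. Step 2 gives $\hS(W)=S_n$ on $\Omega$.
\end{proof}

\subsection{Independent Noise and the Counterexamples}

The remaining proofs use the null limit in \citet[Theorem 12]{G}. It applies to
the bounded kernel $B-h$, which is positive definite by Schoenberg's theorem
because $B-\gamma$ is completely monotone. If the $k$-th coordinate has the
same fixed continuous law in both classes, that result states that
\[
nU_k\ \xrightarrow{\ d\ }\ \xi=\frac1{\pi(1-\pi)}\sum_{l\ge1}\lambda_l(Z_l^2-1).
\]
Here the $Z_l$ are independent $N(0,1)$ variables, and the $\lambda_l\ge0$ are
the eigenvalues of the centered kernel. Their sum is its trace,
$E\,h(X_{1k},X_{2k})\in(0,B]$. Thus $\xi$ has mean zero and no atoms, so
$p=P[\xi<0]$ lies in $(0,1)$. By the law of large numbers for the within-class
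averages, $n(V_k-U_k)$ converges in probability to a constant. Hence $nV_k$
also has a limit law with no atoms.

\begin{proof}[\bf Proof of Corollary \ref{iid}]
By independence, $q_n(U)\le(p+o(1))^{r_n}\to0$. Apply Theorem \ref{main} with
$\alpha=\max\{\alpha_1,\alpha_2\}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{false}]
We first check the assumptions. A Gaussian integral shows that the energy
distance between $N(0,1)$ and $N(\mu,1)$ is $2(1-e^{-\mu^2/5})/\sqrt5$. Under
$P_0$, therefore, $m_n$ is constant and $\rho_n=1$. Under $P_1$,
$m_n\asymp n^{-\theta}$ and $\rho_n\asymp n^\theta$. Since
$2\theta<9\theta/4<5\theta/2=(1-\beta)/2$, A1 holds with the stated exponents.

Let $T$ be $U$ or $V$. The map $x\mapsto1-e^{-x^2}$ is $1$-Lipschitz, and the
absolute weights in $T_k$ sum to at most $4$. So $E|T_k-T_7|\le8\eta_n$ for
$k>7$. Summing over $k$ gives
\begin{equation}\label{copies}
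n\max_{k\ge7}|T_k-T_7|=o_P(1).
\end{equation}
For each noise index $k\le7$, the limit law of $nT_k$ has no atom at zero.
Hence, in both models,
\[
|L_n(T)|\le\max_{k\notin S_n}|nT_k|\Big/\min_{k\notin S_n}|nT_k|=O_P(1).
\]
As $n^{\alpha_2}m_n\to\infty$, A2 follows.

(a) Under $P_0$, the scores $U_5,U_6,U_7$ are independent, so \eqref{copies}
gives $q_n(U)\to p^3>0$. Also $U_1\ne U_2$ almost surely, because $U_1-U_2$ is
a nonzero real-analytic function of the data. Suppose that $\Omega$ occurs
(with $\alpha=\theta/4$) and that all noise scores are negative. Then
$\hR_k\le1$ for $k<t_n$ and $\hR_{t_n}<0$, while some signal ratio exceeds $1$.
So $\widehat t_n>t_n$ and $U_{(\widehat t_n+1)}>U_{(t_n+1)}$, and the signal
with the lowest score is discarded. Since $P_0[\Omega]\to1$, this proves (a).

(b) Let $A=\{\widetilde S_n=\{1,\dots,5\}\}$. This event is a correct selection
under $P_1$ and an error under $P_0$. The two models differ only in the mean of
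the $n_2$ variables $Y_{j5}$, which are independent of all the other data. The
likelihood ratio is therefore
$\Lambda=\exp(\mu\sum_jY_{j5}-n_2\mu^2/2)$ with $\mu=n^{-\theta/2}$, and
$E_0\Lambda^2=e^{n_2\mu^2}\le e^{n^{1-\theta}/2}$. By the Cauchy--Schwarz
inequality,
\[
1-o(1)=P_1[A]^2=\big(E_0[\Lambda\mathbf 1_A]\big)^2
\le e^{n^{1-\theta}/2}\,P_0[A],
\]
which is the stated lower bound. At $\alpha=\theta/4$, \eqref{claim} would give
$P_0[A]=O(\exp\{-b'(n^{1-\theta/2}-n^\beta)\})$ for some $b'>0$. This is
impossible, since $1-\theta/2$ exceeds both $1-\theta$ and
$\beta=1-5\theta$.
\end{proof}

\end{document}
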